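# PENALIZED LIKELIHOOD REGRESSION: THE LIMITS OF UNDERSMOOTHING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gu and Qiu (1994) obtained the rate $\lambda+n^{-1}\lambda^{-1/r}$ for penalized likelihood regression, provided $n\lambda^{2/r}\to\infty$. We determine how far this proviso can be relaxed when the true function is bounded and the natural parameter space is the real line. For $\lambda=n^{-a}$, $0<a<r$, their assumptions guarantee the rate if and only if $a\le r(r+2)/(2r+2)$, and we find the exact worst-case rate beyond that point. For normal data the boundary is instead $r^2/(2r-2)$. If their assumption on the variance function is dropped and $r\ge2$, the first exponent is critical for the mean square error in every non-normal family, including the binomial and the Poisson. No finite number of moments of the eigenfunctions removes the difference between normal and non-normal data.

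*Key words and phrases:* Incidental parameters, leverage, lower bound, penalized likelihood, rate of convergence, symmetrized Kullback-Leibler distance.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$. Here $x$ has density $f$ on a domain $\mathcal X$, and $y|x$ has the nondegenerate density $\exp\{y\eta_0(x)-b(\eta_0(x))+c(y)\}$. The penalized likelihood estimate $\hat\eta$ minimizes

$$-\frac1n\sum_{i=1}^n\{y_i\eta(x_i)-b(\eta(x_i))\}+\frac\lambda2J(\eta)\tag{1}$$

over a Hilbert space $\mathcal H$ with continuous evaluation, where $J$ is a squared seminorm. A minimizer exists when the likelihood has a unique maximizer in the null space of $J$ (Gu and Qiu (1993, Theorem 4.1)), and our bounds refer to the event that $\hat\eta$ exists. Put $\mu_0=\dot b(\eta_0)$, $\hat\mu=\dot b(\hat\eta)$ and $v_0=\ddot b(\eta_0)$. We measure the error by $V(\hat\eta-\eta_0)$ and by the symmetrized Kullback-Leibler distance, where

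$$V(h)=\int_{\mathcal X}h^2v_0f,\qquad \mathrm{SKL}=\int_{\mathcal X}(\hat\eta-\eta_0)(\hat\mu-\mu_0)f .$$

Suppose that the eigenvalues of $J$ with respect to $V$ grow like $\nu^r$, and write

$$d=\lambda^{-1/r},\qquad \kappa=d^2/n .$$

Thus $d$ is the effective dimension of the fit. Gu and Qiu (1994) assume bounded fourth moments of the eigenfunctions and a condition on the variance function. They show that both errors are $O_p(\lambda+d/n)$ if $\lambda\to0$ and $\kappa\to0$. We call this the classical rate. It is meaningful for $d$ up to $n$, whereas the theorem stops at $\sqrt n$.

The restriction $\kappa\to0$ is retained in Gu (2013, Chapter 9). Other analyses of nonquadratic criteria rely on bounds that are uniform in $x$. Shang and Cheng (2013) use bounded eigenfunctions. Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) use a bounded kernel and need $n$ to be at least of order $1/\lambda$. The variance bound of Kalogridis (2026) involves the supremum of a regularized kernel. In these works the estimate behaves like its least squares approximation. For least squares itself, Zhang, Duchi and Wainwright (2015) work with moments of the eigenfunctions. Barzilai and Shamir (2024) and Cheng, Lucchi, Kratsios and Belius (2024) treat very small $\lambda$ under other conditions on the features.

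This article finds the worst-case rate under the assumptions of Gu and Qiu, for bounded $\eta_0$, $b$ finite everywhere, and $\lambda=n^{-a}$ with $0<a<r$. It is

$$\lambda+\frac dn+\frac{\kappa^{1+r/2}}n\quad\text{in general},\qquad \lambda+\frac dn+\frac{\kappa^{r/2}}n\quad\text{for normal data}.$$

The extra factor $\kappa$ is a nonlinear effect. Outside the normal family a fitted value has a bias governed by leverage and the third cumulant (cf. Cordeiro and McCullagh (1991)). Many such biases can share a sign, as in Neyman and Scott (1948) and in the random effects models of Breslow and Lin (1995). We construct a penalty that adds them up and transfers the sum to a region without data. We then prove that no admissible penalty does worse.

As a running example take $r=4$, the eigenvalue growth of cubic splines. Gu and Qiu's theorem covers $a<2$. The classical rate is in fact guaranteed exactly for $a\le12/5$, and for normal data exactly for $a\le8/3$.

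## 2. Asymptotic Analysis

### 2.1. Smoothness and regularity assumptions

Throughout, $\lambda\to0$ and $d=o(n/\log^2n)$. The letters $c$ and $C$ denote positive constants free of $n$. We call the family normal if $b$ is quadratic. The first assumption below is ours, and the other four are those of Gu and Qiu (1994).

**Assumption A.0.** The function $b$ is finite on $\mathbb R$, and $\eta_0\in\mathcal H$ is bounded.

**Assumption A.1.** The form $V$ is completely continuous relative to $J$.

As in their paper, we use A.1 through the resulting basis $\phi_\nu$ of $\mathcal H$. It satisfies $V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu}$ and $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$ with $0\le\rho_\nu\uparrow\infty$, and $\mathcal H$ is normed by $V+J$. Put $\psi_\nu=v_0^{1/2}\phi_\nu$.

**Assumption A.2.** For some $r>1$, $c\nu^r\le\rho_\nu\le C\nu^r$ for all large $\nu$.

**Assumption A.3.** With probability tending to one, $cv_0\le\ddot b(\eta)\le Cv_0$ on $\mathcal X$ for all $\eta$ on the segment from $\eta_0$ to $\hat\eta$.

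**Assumption A.4.** $\sup_\nu E\psi_\nu^4(x)<\infty$.

The original A.3 concerns a larger convex set, and the original A.4 is equivalent to ours by the Cauchy-Schwarz inequality. Under A.3, SKL and $V(\hat\eta-\eta_0)$ are of the same order. Under A.0, $v_0$ is bounded away from zero and infinity, and the errors $\varepsilon_i=y_i-\mu_0(x_i)$ have uniformly bounded exponential moments.

### 2.2. Linear approximation

In this subsection we assume A.0, A.1, A.2 and A.4. Write $h_i=h(x_i)$, $v_i=v_0(x_i)$ and $V_n(h)=n^{-1}\sum v_ih_i^2$. Let $E_x$ denote expectation given the design. When $\kappa$ is large, $V_n+\lambda J$ need not approximate $V+\lambda J$, so we linearize with $V_n$.

For $0<\tau\le1$ let $\|h\|_\tau^2=(V+\tau J)(h)$ and $K_\tau=\sum_\nu\psi_\nu^2/(1+\tau\rho_\nu)$. Let $\Delta_\tau$ be the operator representing $V_n-V$ in this norm. It is a centered average of independent rank one operators with norms $K_\tau(x_i)$. Since $\sum_\nu(1+\tau\rho_\nu)^{-1}\le C\tau^{-1/r}$, the Cauchy-Schwarz and Minkowski inequalities give

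$$v_0h^2\le K_\tau\|h\|_\tau^2,\qquad EK_\tau^2\le C\tau^{-2/r},\qquad E\|\Delta_\tau\|_{HS}^2\le C\tau^{-2/r}/n,\tag{2}$$

where $HS$ denotes the Hilbert-Schmidt norm. The last bound is the calculation in Gu and Qiu (1994, (8)). We use it to count eigenvalues. If $\Delta_\tau$ has $m_\tau$ eigenvalues below $-1/2$, then

$$Em_\tau\le C\tau^{-2/r}/n,\qquad V\le2V_n+\tau J\ \text{ on a subspace of codimension }m_\tau.\tag{3}$$

Fix $M\ge1$ and let $\tau_*=\max(2\lambda,Mn^{-r/2})$. The event $m_{\tau_*}>0$ has probability at most $CM^{-2/r}$. In proving $O_p$ bounds we may therefore assume $m_{\tau_*}=0$ and let constants depend on $M$. Then

$$V\le(\tau_*/\lambda)(V_n+\lambda J),\qquad \tau_*/\lambda\le C(1+\kappa^{r/2}).\tag{4}$$

In particular $A=n(V_n+\lambda J)$ is an equivalent squared norm on $\mathcal H$. Define $z_i$ and the linear fit $\tilde h$ by

$$A(z_i,h)=v_i^{1/2}h_i,\qquad A(\tilde h,h)=\sum_i\varepsilon_ih_i\qquad(h\in\mathcal H).\tag{5}$$

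The hat matrix $H=(A(z_i,z_j))$ satisfies $0\le H\le I$.

**Lemma 1.** $\sum_iH_{ii}^2=O_p(\kappa)$, *and hence* $\operatorname{tr}H=O_p(d)$.

**Proof.** Work in the norm $\|\cdot\|_\lambda$. Let $(Zh)_i=(v_i/n)^{1/2}h_i$ and $T=I+\Delta_\lambda$, so that $H=ZT^{-1}Z^*$. Since $Z^*Z\le T$, the operator $U=ZT^{-1/2}$ is a contraction. Moreover $ZZ^*-H=U\Delta_\lambda U^*$ and $(ZZ^*)_{ii}=K_\lambda(x_i)/n$. Thus
$$\sum_i\{H_{ii}-K_\lambda(x_i)/n\}^2\le\|\Delta_\lambda\|_{HS}^2,$$
and (2) gives the first claim. The second follows by the Cauchy-Schwarz inequality. ∎

**Lemma 2.** *Let $\Pi$ be the $A$-orthogonal projection onto a closed subspace depending only on the design, and let $\bar h=\Pi\tilde h$. Then*
$$V_n(\bar h)=O_p(d/n),\qquad\sum_i\bar h_i^4=O_p(\kappa),\qquad V(\bar h)=O_p\{(d+\kappa^{r/2})/n\}.$$

**Proof.** We have $v_i^{1/2}\bar h_i=\sum_j\bar H_{ij}v_j^{-1/2}\varepsilon_j$, where $\bar H=(A(\Pi z_i,\Pi z_j))$ satisfies $0\le\bar H\le H$. Therefore $\sum_j\bar H_{ij}^2\le H_{ii}$, so $E_x\bar h_i^2\le CH_{ii}$ and $E_x\bar h_i^4\le CH_{ii}^2$. Lemma 1 gives the first two claims.

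Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $V$ with respect to $V_n+\lambda J$. If $A(e)=1$, then $A(\bar h,e)=\sum\varepsilon_i(\Pi e)_i$ has conditional variance at most one. Expanding in eigenvectors gives $E_xV(\bar h)\le n^{-1}\sum\omega_\nu$.

By (3), at most $m_{2^j\lambda}$ of the $\omega_\nu$ exceed $2^j$, for $j\ge1$. By (4), none exceeds $\tau_*/\lambda$. Hence

$$\sum_\nu\omega_\nu\le3\sum_\nu\frac{\omega_\nu}{1+\omega_\nu}+\sum_{j\ge1:\,2^j\lambda<\tau_*}2^{j+1}m_{2^j\lambda}.\tag{6}$$

The ratios $\omega_\nu/(1+\omega_\nu)$ are the eigenvalues of $V$ with respect to $V+V_n+\lambda J$. They are at most $(1+\lambda\rho_\nu)^{-1}$, so the first sum is $O(d)$. The second sum has expectation at most $C\kappa\sum_j2^{j(1-2/r)}$, over the same range of $j$. This is $O(\kappa+\kappa^{r/2})$ for $r>2$ and $O(\kappa\log n)$ for $r\le2$. Since $\kappa\log n=o(d)$, the last claim follows. ∎

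### 2.3. Approximation error and main results

**Theorem 1.** *Under* A.0–A.4, *if $\lambda\to0$ and $d=o(n/\log^2n)$, then $V(\hat\eta-\eta_0)$ and* SKL *are*
$$O_p(\lambda+d/n+\kappa^{1+r/2}/n).$$
*In the normal family they are $O_p(\lambda+d/n+\kappa^{r/2}/n)$.*

For binomial and Poisson data, A.3 presupposes that $\hat\eta$ stays bounded. The bound on $V$ holds without it, up to a logarithmic factor.

**Theorem 2.** *Under* A.0, A.1, A.2 *and* A.4 *with $r\ge2$, if $\lambda\to0$ and $d=o(n/\log^2n)$, then*
$$V(\hat\eta-\eta_0)=O_p\{\lambda+d/n+(\log n)^8\kappa^{1+r/2}/n\}.$$

The lower bound allows any number $q\ge4$ of moments. Put $\gamma=d/n^{1-2/q}$. For $q=4$ we have $\gamma^2=\kappa$, and the bounds below match the last terms in Theorem 1.

**Theorem 3.** *Fix a family with $b$ finite on $\mathbb R$, and let $r>1$, $q\ge4$, $r(1-2/q)<a<r$ and $0<\epsilon<1/2$. Let $f$ be uniform on $[0,1]$ and $\lambda=n^{-a}$. There exist $\mathcal H$, $J$, a constant function $\eta_0$ and $c>0$, all free of $n$, such that* A.0–A.2 *hold, $\sup_\nu E|\psi_\nu|^q<\infty$, and*
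$$\liminf_{n\to\infty}P\{V(\hat\eta-\eta_0)\ge c\,\gamma^{r+q/2}/n\}\ge1-2\epsilon$$
*if the family is not normal. In the normal family the same holds with $\gamma^r$ in place of $\gamma^{r+q/2}$.*

**Corollary.** *Let $\lambda=n^{-a}$ with $0<a<r$, and put $a^*=r(r+2)/(2r+2)$.*

(i) *For either loss, the classical rate holds in all models satisfying* A.0–A.4 *if and only if $a\le a^*$.*

(ii) *It holds in all such normal models if and only if $a\le r^2/(2r-2)$.*

(iii) *Fix $r\ge2$ and any non-normal family with $b$ finite on $\mathbb R$. Then* A.0, A.1, A.2 *and* A.4 *imply the classical rate for $V$ if $a<a^*$, and do not imply it if $a>a^*$.*

**Proof.** We have $\kappa^{1+r/2}=O(d)$ exactly when $a\le a^*$, and $\kappa^{r/2}=O(d)$ exactly when $a\le r^2/(2r-2)$. Both thresholds exceed $r/2$, beyond which $\lambda=o(d/n)$. Now apply Theorems 1–3 with $q=4$. For necessity in (i), take $b(\eta)=\eta^2/2+\log(1+e^\eta)$, which describes the sum of independent normal and Bernoulli variables. Here $1\le\ddot b\le5/4$, so A.3 holds on all of $\mathcal H$. ∎

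Higher moments restore the classical rate for least squares, but for no other family.

**Theorem 4.** *Assume* A.0–A.2 *and $\sup_\nu E|\psi_\nu|^q<\infty$ for some $q\ge4$ with $q>2r$. In the normal family the classical rate holds whenever $\lambda\to0$ and $d=o(n/\log^2n)$.*

In contrast, the non-normal lower bound of Theorem 3 tends to infinity when
$$1-\frac2q+\frac2{q+2r}<\frac ar<1,$$
and this range is nonempty for every finite $q$.

### 2.4. Proof of Theorem 1

Let $D_i(t)=b(\eta_0(x_i)+t)-b(\eta_0(x_i))-\mu_0(x_i)t$. Put $\hat h=\hat\eta-\eta_0$ and $g=\hat h-\tilde h$. Differentiating (1) at $\hat\eta$ in the direction $g$ and using (5), we get

$$\sum_i\{\dot D_i(\hat h_i)-v_i\tilde h_i\}g_i+n\lambda J(g)=-n\lambda J(\eta_0,g)\le\frac{n\lambda}2\{J(\eta_0)+J(g)\}.\tag{7}$$

By A.0 and A.3, $\dot D_i(\hat h_i)=\bar v_i\hat h_i$ with $\bar v_i\ge c$ and $|\bar v_i-v_i|\le C\min(1,|\tilde h_i|+|g_i|)$. The $i$th summand in (7) equals $\bar v_ig_i^2+(\bar v_i-v_i)\tilde h_ig_i$.

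Fix a small $s_0>0$. If $|\tilde h_i|\le s_0$, then $|(\bar v_i-v_i)\tilde h_i|\le C\tilde h_i^2+Cs_0|g_i|$. Otherwise $|(\bar v_i-v_i)\tilde h_i|\le C\tilde h_i^2/s_0$. In both cases the summand is at least $cg_i^2-C\tilde h_i^4$.

Lemma 2 with $\Pi=I$ now gives $(V_n+\lambda J)(g)=O_p(\lambda+\kappa/n)$. By (4),

$$V(g)=O_p\{(1+\kappa^{r/2})(\lambda+\kappa/n)\}.\tag{8}$$

In the normal family $\bar v_i=v_i$, and the term $\kappa/n$ is absent from (8).

Finally, $\lambda\kappa^{r/2}=n^{-r/2}$ is at most $\lambda$ if $\kappa\le1$ and at most $d/n$ if $\kappa>1$. Also $\kappa\le d$. Adding the bound for $V(\tilde h)$ from Lemma 2 completes the proof. ∎

### 2.5. Proof of Theorem 2

We first set aside a few observations so that the remaining leverages are small. A related reweighting of rows appears in Cohen et al. (2015). For $B\subset\{1,\dots,n\}$ with complement $G$, let $A_G(h)=\sum_{i\in G}v_ih_i^2+n\lambda J(h)$. Let $H^G$ be the corresponding hat matrix, indexed by $G$.

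**Lemma 3.** *Let $\alpha=c_*/\log n$ with $c_*>0$ fixed. Outside an event of vanishing probability there is a set $B$, depending only on the design, such that $|B|=O_p(\kappa\log^4n)$, $A_G\ge(\lambda/2)A$, and $H^G_{ii}\le\alpha$ for all $i\in G$.*

**Proof.** With probability tending to one, $m_1=0$ and $n^{-1}\sum K_1^2(x_i)\le C$. By (2) and (3), there is then a constant $\epsilon_0>0$ such that every $B$ with $|B|\le\epsilon_0n$ satisfies
$$n^{-1}\sum_{i\in B}v_ih_i^2\le(C\epsilon_0)^{1/2}\|h\|_1^2\le\tfrac12(V_n+J)(h).$$
It follows that $A_G\ge(n\lambda/2)(V_n+J)\ge(\lambda/2)A$. Hence the submatrix $H_{BB}$ has no eigenvalue above $1-\lambda/2$.

Start with $B$ empty. As long as the size limit permits, move to $B$ any $i\in G$ with $H^G_{ii}>\alpha$. By the Schur complement formula, each move multiplies $\det(I-H_{BB})$ by $1-H^G_{ii}\le e^{-\alpha}$. At every stage, therefore,
$$\alpha|B|\le-\log\det(I-H_{BB})\le2\log(2/\lambda)\operatorname{tr}H_{BB}\le C\log n\Big(|B|\sum_iH_{ii}^2\Big)^{1/2}.$$
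By Lemma 1 the final set has $|B|=O_p(\kappa\log^4n)=o_p(n)$. The size limit is thus reached with vanishing probability. ∎

**Two linear fits.** Let $\bar h$ be the $A$-projection of $\tilde h$ onto $\mathcal S=\{h:h_i=0\text{ for }i\in B\}$. Define $h^G$ by $A_G(h^G,h)=\sum_G\varepsilon_ih_i$ for all $h$. Then $\bar h$ is also the $A_G$-projection of $h^G$ onto $\mathcal S$. This subspace has codimension at most $|B|$, and each $A_G$-orthonormal coordinate of $h^G$ has conditional variance at most one. Hence

$$E_xA_G(h^G-\bar h)\le|B|.\tag{9}$$

On $G$, the hat matrices of $h^G$ and $\bar h$ are nonnegative contractions with diagonal at most $\alpha$. Their entries in absolute value, and the sums of squares in each row, are therefore at most $\alpha$. Bernstein's inequality shows that, for any small fixed $s_0>0$,
$$\max_{i\in G}(|h^G_i|+|\bar h_i|)\le s_0$$
except with probability $4n\exp(-cs_0^2/\alpha)$. This tends to zero if $c_*$ is small enough.

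**Comparison of criteria.** Let $\Phi(t)=\min(t^2,|t|)$. By A.0 and convexity, there is $c_0>0$ with
$$D_i(s+t)-D_i(s)-\dot D_i(s)t\ge c_0\Phi(t)\qquad(|s|\le1,\ t\in\mathbb R).$$
Now put $g=\hat h-\bar h$ and $e_i=\dot D_i(\bar h_i)-v_ih_i^G$. Comparing (1) at $\hat\eta$ and at $\eta_0+\bar h$, and using the equation for $h^G$, gives

$$0\ge\sum_B\{D_i(g_i)-\varepsilon_ig_i\}+\sum_G\{c_0\Phi(g_i)+e_ig_i\}+n\lambda J(\eta_0+\bar h-h^G,g)+\frac{n\lambda}2J(g).\tag{10}$$

Choose $s_0$ so that $|e_i|\le c_0/2$ on $G$. Then
$$|e_ig_i|\le c_0\Phi(g_i)/2+Ce_i^2,\qquad e_i^2\le C\{\bar h_i^4+v_i(\bar h_i-h_i^G)^2\}.$$
For $i\in B$ let $D_i^*=\sup_t\{\varepsilon_it-D_i(t)\}$. Chernoff's bound for the two tails shows that $D_i^*>u$ has conditional probability at most $2e^{-u}$, so $E_xD_i^*\le2$. Also
$$D_i(g_i)-\varepsilon_ig_i\ge c_0\Phi(g_i)1\{\varepsilon_ig_i\le0\}-D_i^*.$$
For the cross term in (10), use $J(h,g)\ge-J(h)-J(g)/4$. Combining these bounds with (9) and Lemmas 2 and 3 yields

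$$\mathcal E:=\frac1n\sum_{i=1}^n\Phi(g_i)1\{\varepsilon_ig_i\le0\}+\lambda J(g)=O_p\Big(\lambda+\frac{\kappa\log^4n}n\Big).\tag{11}$$

So far only $r>1$ has been used.

**Passage to $V$.** Let $W_n(h)=n^{-1}\sum v_ih_i^2\,1\{\varepsilon_ih_i\le0\}$. The errors have mean zero and bounded kurtosis, so each sign has conditional probability at least some $p_0>0$. Thus $EW_n(h)\ge p_0V(h)$.

Take $\tau=\tau_*$. For $\|h\|_\tau\le1$, the map $t\mapsto t^21\{\varepsilon_it\le0\}$ has Lipschitz constant $2K_\tau^{1/2}(x_i)$ on the range of $v_i^{1/2}h_i$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)) with independent random signs $\sigma_i$:
$$E\sup_{\|h\|_\tau\le1}(EW_n-W_n)(h)\le\frac CnE\sup_{\|h\|_\tau\le1}\sum_i\sigma_iK_\tau^{1/2}(x_i)v_i^{1/2}h_i\le C(EK_\tau^2/n)^{1/2}\le CM^{-1/r}.$$
Here $C$ is free of $M$. Outside an event of probability $CM^{-1/r}$, the supremum on the left is at most $p_0/2$. By homogeneity, $\|g\|_\tau^2\le CW_n(g)+2\tau J(g)$.

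Apply Hölder's inequality to the terms of $W_n(g)$ with $|g_i|>1$, and then (2). This gives
$$W_n(g)\le C\mathcal E+C\mathcal E^{2/3}Q^{1/3}\|g\|_\tau^{4/3},\qquad Q=n^{-1}\sum_iK_\tau^2(x_i)=O_p\{\min(d^2,n)\}.$$
By Young's inequality, (4) and (11),
$$V(g)\le C(\tau/\lambda)\mathcal E+CQ\mathcal E^2=O_p\Big\{(1+\kappa^{r/2})\Big(\lambda+\frac{\kappa\log^4n}n\Big)+\lambda^{2-2/r}+\frac{\kappa^2\log^8n}n\Big\}.$$
Since $r\ge2$, we have $\lambda^{2-2/r}\le\lambda$. The terms with logarithms are $O(d/n)$ if $\kappa\le1$, and $O(n^{-1}\kappa^{1+r/2}\log^8n)$ if $\kappa>1$. The term $\lambda\kappa^{r/2}$ was bounded in §2.4, and Lemma 2 bounds $V(\bar h)$. ∎

### 2.6. Proof of Theorem 3

**The space.** Choose $\theta$ with $b^{(3)}(\theta)\ne0$, or any $\theta$ if the family is normal. Let $\eta_0\equiv\theta$ and $v=\ddot b(\theta)$. For $l\ge l_0$ put
$$d_l=2^{la/r},\qquad k_l=2^{l(1-2/q)},\qquad\pi_l=\epsilon2^{-l},\qquad\delta_l=(k_l/d_l)^{r/2}.$$
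Let $N_l$ be the largest power of two not exceeding $(d_l/k_l)^{q/2}$. Then $N_l\to\infty$ and $N_l\le d_l$, so $\sum_{l\ge l_0}(N_l+1)\pi_l\le1/3$ for large $l_0$.

Place disjoint intervals $I_{lj}$, $0\le j\le N_l$, of length $\pi_l$ in $[2/3,1]$. We call them cells. Let $w_{lj}$ equal $\sqrt2$ on the first third of $I_{lj}$, $-1/\sqrt2$ on the rest of it, and zero elsewhere. Then
$$\int w_{lj}=0,\qquad\int w_{lj}^2=\pi_l,\qquad\int w_{lj}^3>0,\qquad\int w_{lj}^5>\pi_l.$$
On the space $\mathcal G_l$ of functions $h=tw_{l0}+\sum_{j\ge1}u_jw_{lj}$ define

$$J(h)=\Lambda v\pi_ld_l^r\Big\{\sum_{j=1}^{N_l}(u_j-s)^2+N_ls^2\Big\},\qquad s=\delta_lt/\sqrt{N_l},\tag{12}$$

where the constant $\Lambda$ is chosen later. The penalty shrinks the $u_j$ toward a common value $s$, and the coefficient $t$ on $I_{l0}$ is a large multiple of $s$.

With $\bar u$ the mean of the $u_j$, the expression in braces equals
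$$\sum_j(u_j-\bar u)^2+(\sqrt{N_l}\,\bar u-\delta_lt)^2+\delta_l^2t^2.$$
The last two terms are a quadratic form in $(\sqrt{N_l}\,\bar u,t)$ with determinant $\delta_l^2$ and larger eigenvalue in $[1,3]$. So $\mathcal G_l$ splits into three eigenspaces of $J$ with respect to $V$. Their dimensions are $N_l-1,1,1$, and their eigenvalues have orders $d_l^r,d_l^r,k_l^r$.

Enlarge each eigenspace to dimension $R$, the least power of two not below $d_l$, $d_l$, $k_l$ respectively. To do so, adjoin Rademacher functions of the interval $[0,1/3)$, extended by zero and normalized in $V$, and give them the same eigenvalue. No Rademacher function is used twice. Let $\mathcal H$ be the orthogonal sum, in the norm $V+J$, of these enlarged spaces and the constants, on which $J=0$.

Since $d_l$ and $k_l$ are geometric sequences, the number of eigenvalues below $z^r$ is of exact order $z$ as $z\to\infty$. This gives A.1 and A.2. Evaluation is continuous, because the Rademacher functions are uniformly bounded, $\sum_{\rho_\nu>0}\rho_\nu^{-1}<\infty$, and each point lies in at most one cell. The null space of $J$ consists of the constants, so $\hat\eta$ exists with probability tending to one.

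**The moment condition.** We flatten the eigenfunctions by an orthogonal change of basis, a device from the theory of orthogonal series (cf. Olevskii (1975)). Use the Haar vectors of $\mathbb R^{N_l}$ as a basis for the contrasts $u_j-\bar u$. Then transform the basis of each enlarged eigenspace by a Hadamard matrix with entries $\pm R^{-1/2}$.

The Rademacher part of each new eigenfunction is bounded in $L_q$ by Khintchine's inequality. For its part in $\mathcal G_l$, note that $\pi_l^{1-q/2}=Ck_l^{q/2}$. A signed sum of the Haar vectors has entries bounded by $\sum_{m\ge1}2^{-m/2}$. In the first eigenspace the $q$th moment is therefore at most
$$CN_l\pi_l(R\pi_l)^{-q/2}\le CN_l(k_l/d_l)^{q/2}\le C.$$
A member of $\mathcal G_l$ with $V=1$ is bounded by $C\pi_l^{-1/2}$. In the other two eigenspaces the $q$th moment is therefore at most $CR^{-q/2}\pi_l^{1-q/2}\le C$.

**The intercept.** Let $\hat\theta$ be the constant component of $\hat\eta$. On $[1/3,2/3)$ every member of $\mathcal H$ equals its constant component. With probability tending to one, this interval contains at least $cn$ observations with each sign of $\varepsilon_i$. Hence (11), which holds for all $r>1$, and the bound on $V_n(\bar h)$ in Lemma 2 give $\hat\theta-\theta=o_p(1)$.

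In the normal family $\hat h=\tilde h$, because $J(\eta_0)=0$. The leverages in $[1/3,2/3)$ are at most the reciprocal of the number of observations there. In that case, therefore, $\hat\theta-\theta=O_p(n^{-1/2})$.

**Reduction to an average.** Take $l$ with $2^{l-1}<n\le2^l$, and write $N,\pi,\delta$ for $N_l,\pi_l,\delta_l$. Then $\epsilon/2<n\pi\le\epsilon$, and
$$\beta:=n\lambda\Lambda v\pi d_l^r\in[\Lambda v\epsilon/2,\ 2^a\Lambda v\epsilon].$$
For $x_i\in I_{lj}$ write $w_i=w_{lj}(x_i)$. Let $U_j(s)$ be the root $u$ of

$$\sum_{x_i\in I_{lj}}w_i\{y_i-\dot b(\hat\theta+uw_i)\}=\beta(u-s).\tag{13}$$

Implicit differentiation gives $0<\dot U_j\le1$.

With probability at least $1-\epsilon$, the cell $I_{l0}$ contains no observation. On that event the stationarity equations for the $\mathcal G_l$ component of $\hat\eta$ are $\hat u_j=U_j(\hat s)$ and $2\hat s=N^{-1}\sum_j\hat u_j$. They imply $|\hat s|\ge|\bar U|/2$, where $\bar U=N^{-1}\sum_jU_j(0)$. Consequently

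$$V(\hat\eta-\eta_0)\ge v\pi\hat t^{\,2}\ge\frac{v\pi N\bar U^2}{4\delta^2}\ge c\,\frac{\gamma^r}n\,N\bar U^2.\tag{14}$$

Since $N$ is of exact order $\gamma^{q/2}$, it remains to bound $|\bar U|$ below by a constant in the non-normal case, and by $cN^{-1/2}$ in the normal case.

**The average.** Let cell $j$ contain $n_j$ observations. With sums over that cell, put
$$S_j=\sum w_i\varepsilon_i,\qquad T_{jm}=\sum w_i^m,\qquad Y_j=1+n_j+|S_j|.$$
All moments of $Y_j$ are bounded uniformly in $n$. The cells are exchangeable. As $\pi\to0$, the joint law of the data in two cells is within $o(1)$, in total variation, of that of two independent Poisson samples. So for any statistic of a cell bounded by a power of $Y_j$, the covariance between cells tends to zero. Its average over the $N$ cells then differs from its mean by $o_p(1)$.

We claim that, for $\beta\ge1$ and $|\hat\theta-\theta|\le1$,

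$$U_j(0)=\frac{S_j}{\beta+vT_{j2}}-\frac{b^{(3)}(\theta)T_{j3}S_j^2}{2\beta^3}+O\{Y_j^4(\beta^{-4}+|\hat\theta-\theta|)\},\tag{15}$$

with a constant depending only on $b$ and $\theta$.

Suppose first that $\hat\theta=\theta$, and let $u=U_j(0)$. Monotonicity in (13) gives $|u|\le|S_j|/\beta$. If $Y_j>\beta$, then $u$ and both main terms are $O(Y_j^4\beta^{-4})$. If $Y_j\le\beta$, then $|u|\le1$, and Taylor's formula gives
$$S_j=(\beta+vT_{j2})u+\tfrac12b^{(3)}(\theta)T_{j3}u^2+O(Y_j|u|^3).$$
Hence $u^2=S_j^2\beta^{-2}+O(Y_j^3\beta^{-3})$, and solving for $u$ yields (15).

For general $\hat\theta$, the same argument applies with $\hat\theta$ in place of $\theta$ and $S_j-\{\dot b(\hat\theta)-\dot b(\theta)\}T_{j1}$ in place of $S_j$. Undoing these replacements changes the main terms by $O(Y_j^3|\hat\theta-\theta|)$. This proves the claim.

The first term of (15) has mean zero, whereas
$$ET_{j3}S_j^2=vET_{j3}T_{j2}=v\Big\{n\int w_{lj}^5+n(n-1)\pi\int w_{lj}^3\Big\}\ge v\epsilon/2.$$
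Averaging (15) gives
$$|\bar U|\ge|b^{(3)}(\theta)|\,v\epsilon/(4\beta^3)-C\beta^{-4}-o_p(1),$$
with $C$ free of $\Lambda$. Fix $\Lambda$ large. In the non-normal case, $|\bar U|\ge c$ then holds with probability tending to one.

In the normal case $U_j(0)=\{S_j-v(\hat\theta-\theta)T_{j1}\}/(\beta+vT_{j2})$. Up to $O_p\{(N/n)^{1/2}\}=o_p(1)$, the variable $\sqrt N\,\bar U$ is conditionally centered normal with variance $N^{-1}\sum_jvT_{j2}/(\beta+vT_{j2})^2$. This variance exceeds a positive constant with probability tending to one. Thus $\liminf P(N\bar U^2\ge c)\ge1-\epsilon$ for small $c$. In both cases (14) completes the proof. ∎

### 2.7. Proof of Theorem 4

Put $\Theta_\tau=nE(K_\tau/n)^{q/2}$. By Minkowski's inequality, $\Theta_\tau\le Cn^{1-q/2}\tau^{-q/(2r)}$. It suffices to show that $Em_\tau\le C\Theta_\tau$. Indeed, the second sum in (6) then has expectation at most
$$Cn(d/n)^{q/2}\sum_j2^{j(1-q/(2r))}=O(d).$$
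So $V(\tilde h)=O_p(d/n)$, and §2.4 gives $V(\hat h-\tilde h)=O_p(\lambda+d/n)$.

Let $\zeta(x)$ represent $h\mapsto(v_0^{1/2}h)(x)$ in $\|\cdot\|_\tau$, so that $\|\zeta\|_\tau^2=K_\tau$. Put $\Gamma=\zeta\otimes\zeta\,1\{K_\tau\le n\}$ and $X_i=\{\Gamma(x_i)-E\Gamma\}/n$. Then
$$\Delta_\tau\ge\sum_iX_i-E[\zeta\otimes\zeta\,1\{K_\tau>n\}],$$
and the last operator has trace at most $\Theta_\tau$. Let $p\ge q$ be a multiple of four. Weyl's inequality gives $m_\tau\le4^p\operatorname{tr}(\sum X_i)^p+4\Theta_\tau$.

For independent centered self-adjoint matrices, the matrix Rosenthal inequality (Mackey et al. (2014, Corollary 7.4)) states that
$$E\operatorname{tr}\Big(\sum X_i\Big)^p\le C_p\Big\{\operatorname{tr}\Big(\sum EX_i^2\Big)^{p/2}+\sum E\operatorname{tr}X_i^p\Big\}.$$
The constant is free of the dimension, so the inequality extends to our operators by finite rank approximation.

Let $u=(K_\tau/n)1\{K_\tau\le n\}$. The second term in braces is at most $2^pnEu^p\le2^p\Theta_\tau$. For the first term, $\sum EX_i^2\le E[u\,\zeta\otimes\zeta]$. Each unit eigenvector $e$ of the latter operator has $E\langle\zeta,e\rangle^2=V(e)\le1$. Jensen's inequality then gives $(Eu\langle\zeta,e\rangle^2)^{p/2}\le Eu^{p/2}\langle\zeta,e\rangle^2$. Summing over $e$ bounds the first term by $nEu^{1+p/2}\le\Theta_\tau$. ∎

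## 3. Discussion and Concluding Remarks

Once $d$ exceeds $\sqrt n$, A.4 permits two things. There may be about $\kappa$ observations of substantial leverage, and there may be a direction, invisible in the sample, in which squared errors are magnified by $\kappa^{r/2}$. For normal data the errors at the high leverage points are centered, and they contribute only $1/n$ to any one direction. For other data their biases can align and contribute $\kappa/n$. A linear approximation to $\hat\eta$ misses this effect.

The lower bounds show what the assumptions can deliver, and they concern undersmoothing only. The penalty (12) is built for the purpose and depends on $a$. We do not claim that cubic splines with a regular design behave in this way. The optimal choice $a=r/(r+1)$ lies within Gu and Qiu's original range.

For binomial and Poisson data A.3 fails in the example, which is the reason for Theorem 2. That theorem cannot be extended to SKL in general. Take Poisson data, $q=4$ and any $a\in(r/2,r)$. With limiting probability at least $1-\epsilon$, $|\hat t|$ in (14) exceeds a positive power of $n$. Since $w_{l0}$ takes both signs, SKL on that event grows faster than any power of $n$.

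Three questions about the theory without A.3 are not settled here. They are the need for a logarithm in Theorem 2, the worst-case rate for $1<r<2$, and the critical exponent for SKL in logistic regression.
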